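# Timescale Separation Is Necessary and Sufficient for Learning Hierarchical Temporal Causal Representations of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical latent dynamics explain a time series by a stack of hidden processes, each driving the one below. Existing identifiability theory for them concerns population distributions. It does not say whether the *values* of deep variables can be learned from noisy data. We answer this question for a nonparametric class of hierarchies of bounded width, with no operator injectivity assumption. The deciding quantity is $\Lambda_l=\theta^2\tau_l/\tau_{l-1}$, where $\tau_l$ is the timescale of layer $l$ and $\theta$ is the coupling strength.

If every $\Lambda_l$ exceeds a constant that does not depend on the depth $L$, an unsupervised learner finds $L$ from one trajectory of length $O(\tau_L)$. It recovers each layer up to a bi-Lipschitz map, with squared error $O(\Lambda_l^{-1/2})$. Conversely, if $\Lambda_l$ is bounded, even an oracle that knows the model cannot decode layer $l$ accurately. Under additive Gaussian noise our rate is optimal for every instance: whenever the oracle decodes all layers accurately, the learner matches it up to a constant factor. With enough separation we also recover the individual coordinates and all latent mechanisms.

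## 1 Introduction

Climate, motion and speech are commonly modeled by slow abstract variables that steer faster concrete ones [1]. One would like to compute these variables from a recording, without labels and without knowing how many levels there are.

Temporal causal representation learning gives identifiability conditions for a single latent layer [2, 3]. Li et al. [4] posed the hierarchical problem, in which only the bottom layer is observed, and with noise. They aim to recover all $L$ layers from $2L+1$ adjacent observations, using the operator method of Hu and Schennach [5].

A uniqueness statement about distributions cannot tell us whether an accurate encoder exists, or how much data would train it. Depth is the main obstacle. Every layer adds noise to the signal from above, and an error in one estimated layer is passed to the next. With continuous variables these errors cannot be rounded away, so a direct layer-by-layer analysis loses a constant factor at each level.

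We show that this loss can be avoided. *A slightly wrong encoder of one layer bends the coordinates of the next layer, but does not limit their accuracy.* Moreover, the bending is bounded independently of all earlier stages. This leads to three results.

- **Sufficiency (Theorem 1).** A large constant ratio between adjacent timescales suffices to learn every layer, with guarantees uniform in the depth.
- **Necessity (Theorem 2).** Accurate recovery forces geometrically growing timescales and a context exponential in $L$. Our trajectory length is optimal for the class, and our error is optimal for each Gaussian hierarchy.
- **Causal structure (Theorem 3).** In Gaussian hierarchies the widths, coordinates and latent mechanisms can be learned as well.

## 2 Preliminaries

### 2.1 Hierarchical Data Generation Process

The observation $x_t=z_t^0$ lies in $\mathcal Z_0=[0,1]^n$, with the supremum metric. For $1\le l\le L$, layer $z_t^l$ lies in a compact metric space $(\mathcal Z_l,d)$ of diameter one. Let $\mathcal Z_{L+1}$ be a single point. With the graph of [4], and from an arbitrary initial state,

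$$z_t^l\sim P_l(\,\cdot\mid z_{t-1}^l,\;z_t^{l+1}),\qquad l=L,\dots,0.$$

The emission $P_0$ ignores its first argument.

Fix integers $n,K\ge1$ and a coupling strength $\theta\in(0,1]$. Below, $Y$ denotes layer $l$ started anywhere, with its parent following any deterministic path. We write $\mathbb E^u$ for the stationary expectation when the parent is held at $u$.

**Assumption 1.** There are positive integers $\tau_0=1,\tau_1,\dots,\tau_L$ such that (i) and (ii) hold for $1\le l\le L$, and (iii) and (iv) hold for $0\le l<L$.

- **(i) Slowness.** $\mathbb E\,d(Y_s,Y_0)^2\le Ks/\tau_l$.
- **(ii) Exploration.** The law of $Y_{\tau_l}$ dominates $\nu_l/K$. Here $\nu_l$ is a fixed probability measure giving mass at least $r^n/K$ to each ball of radius $r\le1$.
- **(iii) Bounded influence.** $\mathrm{KL}\big(P_l(\cdot|y,u)\,\|\,P_l(\cdot|y,u')\big)\le K\theta^2d(u,u')^2/\tau_l$.
- **(iv) Faithfulness.** For all $u,u'$ there are a lag $0\le s<\tau_l$ and a function $\varphi:\mathcal Z_l^2\to[0,1]$, 1-Lipschitz in each argument, with
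$$|\mathbb E^u\varphi(Y_0,Y_s)-\mathbb E^{u'}\varphi(Y_0,Y_s)|\ge\theta\, d(u,u')/K.$$

The assumption imposes no relation between the timescales. Define the **separation**

$$\Lambda_l=\theta^2\tau_l/\tau_{l-1}.$$

The learner knows only $n,K,\theta$. Constants $c,C>0$ depend only on $n$ and $K$.

**Definition 1 (Block-wise Recovery).** An encoder with context $R$ is a map $\hat z_t=\phi(x_{t-R+1},\dots,x_t)$ into a normed space. It recovers layer $l$ with distortion $H$ and error $\varepsilon$ if some map $h$ satisfies

$$d(y,y')/H\le\|h(y)-h(y')\|\le H\,d(y,y'),\qquad \mathbb E\|\hat z_t-h(z_t^l)\|^2\le\varepsilon .$$

The second bound must hold for all $t\ge R$, from every initial state, and whatever path is imposed on layer $l+1$.

Thus the encoder must remain valid under interventions on the upper layers.

**Definition 2 (Oracle Error).** Let $\mathcal E_l$ be the infimum of $\mathbb E\,d(\hat z,z_t^l)^2$ over $t\ge\tau_l$ and all $\mathcal Z_l$-valued functions $\hat z$ of the entire sequence $(x_s)_{s\ge1}$. These functions may depend on the true model.

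**Definition 3 (Gaussian Hierarchy).** Let $\mathcal Z_l$ be the flat torus $\mathbb T^{n_l}=\mathbb R^{n_l}/\mathbb Z^{n_l}$, where $1\le n_l\le n$. Write $|\cdot|$ for flat distance and $d$ for its rescaling to diameter one. Let

$$z_t^l=z_{t-1}^l+\tau_l^{-1}f_l(z_{t-1}^l,z_t^{l+1})+\tau_l^{-1/2}\epsilon_t^l,\qquad \epsilon_t^l\sim N(0,I)\text{ independent}.$$

With $\|g\|_{BL}=\sup|g|+\mathrm{Lip}(g)$, we require $\|f_l(\cdot,u)\|_{BL}\le K_0$ and

$$\frac{\theta|u-u'|}{K_0}\le\|f_l(\cdot,u)-f_l(\cdot,u')\|_\infty,\qquad \|f_l(\cdot,u)-f_l(\cdot,u')\|_{BL}\le K_0\theta|u-u'|.$$

The emission is any kernel satisfying (iii) and (iv) with constant $K_0$.

**Lemma 1.** A Gaussian hierarchy satisfies (i)–(iii) with $K=K(n,K_0)$. It also satisfies (iv) once $\tau_1,\dots,\tau_L$ exceed a constant depending on $n,K_0$.

For Gaussian hierarchies, constants may also depend on $K_0$.

### 2.2 Why do previous results not give the latent values?

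Condition (iii) of [4, Theorem 1] requires distinct full states to have distinct emission laws. The emission depends only on $z_t^1$, so this condition fails once a nontrivial second layer is present.

There is also a conceptual gap. Knowing the model exactly does not remove posterior uncertainty about $z_t^l$. Theorem 2 shows that $\mathcal E_l>0$ throughout our class. The relevant questions are therefore when $\mathcal E_l$ is small at all depths, and whether that accuracy can be reached without knowing the model.

## 3 Learnability of Hierarchical Latent Variables

We first recover each layer as a block, then show that the conditions are necessary, and finally recover components. Full proofs are in Appendix B.

### 3.1 Block-wise Recovery at Any Depth

**Theorem 1 (Block-wise Recovery).** There are constants $\Lambda_*,H,C$, depending only on $n,K$, with the following property. Suppose Assumption 1 holds, $1\le k\le L$, $0<\beta\le1/3$, and

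$$\Lambda_1,\dots,\Lambda_k\ge\Lambda_*,\qquad T\ge C\tau_k\log(1/\beta).$$

Run the learner of Section 4 on $x_1,\dots,x_T$. With probability at least $1-\beta$:

1. For each $l\le k$, it returns $\hat\tau_l\in[\tau_l,C\tau_l]$ and an encoder with context at most $C\sqrt{\tau_{l-1}\tau_l}/\theta$.
2. On a fresh run, that encoder recovers layer $l$ with distortion $H$ and error $C\Lambda_l^{-1/2}$.
3. If $k=L$, it returns exactly $L$ layers.

**Intuition and Proof Sketch.** Suppose we have a finite code that approximately determines $z_t^l$. On a window between $\tau_l$ and $\tau_{l+1}$, the histogram of this code concentrates around a function $h(z_t^{l+1})$. A coding error $\delta$ biases this function, which suggests an error of order $\delta/\theta$ in the parent. However, the bias is Lipschitz in the parent, with a constant much smaller than $\theta$. Hence $h$ remains bi-Lipschitz, and the bias only reparametrizes the parent. Quantizing the histogram gives a code for layer $l+1$ with the same accuracy and alphabet bound, so the induction closes.

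**Implication.** The error of a layer depends only on the gap directly below it. The hidden state can have dimension $nL$, yet a constant number of the slowest timescales is enough data.

**Corollary 1 (Identifiability).** Suppose two hierarchies satisfy Assumption 1, have all separations at least $\Lambda_*$, and generate the same observed law. Then they have the same depth, and their timescales agree within a factor $C$. There are maps $\psi_l$ such that, in every coupling with equal observations and for all large $t$,

$$\mathbb E\,d\big(\psi_l(z_t^l),z_t'^{\,l}\big)^2\le C\Lambda_l^{-1/2}.$$

The same holds with the two models exchanged.

**Discussion on Assumptions.** Each condition concerns one mechanism. Conditions (i) and (ii) say that $\tau_l$ is the time a layer needs to cross its space. They allow diffusions, jumps and finite state spaces. Condition (iii) limits what a child reveals about its parent in that time. Condition (iv) asks that different parent values produce different child dynamics.

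For example, $x_t$ may consist of conditionally independent bits with means $\frac12+\frac\theta4 g_i(z_t^1)$, where $g$ is bi-Lipschitz into $[-1,1]^n$. Every finite-window observation operator then has finite rank, so it cannot be injective for continuous latent variables.

### 3.2 Necessity and Optimality

**Theorem 2 (Limits of Recovery).** Suppose (i)–(iii) hold, and let $1\le l\le L$.

- **(a) Separation.** $\mathcal E_l\ge c\,e^{-2K\Lambda_l}$.
- **(b) Rate.** In every Gaussian hierarchy, $\mathcal E_l\ge c\,(1+\Lambda_l)^{-1/2}$.
- **(c) Context.** Suppose $\tau_j\ge2\tau_{j-1}$ for $1\le j<l$, and $t\ge\tau_l$. Any estimator of $z_t^l$ from a fixed window of at most $\tau_{l-1}/\theta^2$ consecutive observations has mean squared error at least $c$.
- **(d) Length.** Suppose $L,\tau_L\ge2$ and the top layer keeps its value with probability at least $1-1/\tau_L$ at each step. Freezing it gives a hierarchy of depth $L-1$. Distinguishing the two, with both error probabilities at most $\beta\le1/3$, requires $T\ge c\tau_L\log(1/\beta)$.

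**Corollary 2 (Decodable Implies Learnable).** There is $\varepsilon_0=\varepsilon_0(n,K_0)>0$ such that the following holds. Let a Gaussian hierarchy have $\mathcal E_l\le\varepsilon_0$ for all $l$, and let $T\ge C\tau_L\log(1/\beta)$. With probability at least $1-\beta$, the learner finds $L$ and recovers every layer $l$ with distortion $H$ and error $C\mathcal E_l$.

**Implication.** Corollary 2 has no separation hypothesis. In this regime, ignorance of the depth and of all mechanisms costs a constant factor in error.

By (a), accurate recovery of all layers forces $\tau_l\ge2\tau_{l-1}$. By (c), the top layer then needs a context longer than $2^{L-1}$. An encoder with context $2L+1$ therefore cannot accurately recover a deep hierarchy in this class.

### 3.3 Component-wise Recovery and Causal Mechanisms

**Theorem 3 (Components and Mechanisms).** For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon,n,K_0,\theta$, such that the following holds. Let a Gaussian hierarchy have all $\Lambda_l\ge C_\varepsilon$, and let $T\ge C_\varepsilon\tau_L\log(1/\beta)$ with $\beta\le1/3$.

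With probability at least $1-\beta$, a learner finds $L$ and all $n_l$, and returns numbers $\tilde\tau_l$, torus-valued encoders $\chi_t^l$ and functions $\hat f_l$ such that

$$\Big|\frac{\tilde\tau_l}{\tau_l}-1\Big|\le\varepsilon,\qquad \mathbb E\,d\big(\chi_t^l,\psi_l(z_t^l)\big)^2\le\varepsilon,\qquad \sup_{y,u}\big|\hat f_l(\psi_ly,\psi_{l+1}u)-S_lf_l(y,u)\big|\le\varepsilon .$$

Here $\psi_l(y)=S_ly+o_l$ for a signed permutation matrix $S_l$ and a shift $o_l$. The expectation is understood as in Definition 1.

**Discussion.** Short-time transition probabilities reveal the metric of the noise, which removes the bi-Lipschitz ambiguity. The remaining maps are isometries. The torus matters here, since its isometries exclude general rotations. Thresholding $\hat f_l$ separates absent edges from all time-delayed or hierarchical edges along which $f_l$ varies by more than $4\varepsilon$.

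### 3.4 Comparison with Existing Results

| Work | Latent variables | Structure | Guarantee |
|---|---|---|---|
| [2, 3] | Continuous | One layer, noiseless mixing | Population |
| [6] | Continuous | One layer, additive noise | Identifiability and consistency |
| [4] | Continuous | Hierarchy of given depth | Population (see Section 2.2) |
| [7, 8, 9] | Discrete | Regular tree | Finite sample |
| This paper | Continuous or discrete | Recurrent hierarchy of unknown depth | One trajectory, with matching lower bounds |

## 4 Approach

The learner alternates pooling and quantization. Let $M_l=4K\tau_l$. We say that the timescales *double up to $l$* if $\tau_j\ge2\tau_{j-1}$ for $1\le j\le l$.

### 4.1 Hierarchical Histogram Encoder

A **$\delta$-code** for layer $l$ is a finite-valued function $a_t$ of the last $\tau_l$ observations such that, for some decoder $g$,

$$\mathbb E\,d(g(a_t),z_t^l)^2\le\delta^2 .$$

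This must hold for all $t\ge\tau_l$, all initial states and all paths of layer $l+1$. The learner never needs to know $g$.

For a finite set $\Sigma$ of nonnegative lags, let

$$b_t=\theta^{-1}\big(e_{(a_{t-\sigma},a_t)}\big)_{\sigma\in\Sigma},\qquad p_t^w=\frac1w\sum_{i=t-w+1}^tb_i,$$

where $e$ denotes one-hot encoding. We use the norm $\|b\|=\max_\sigma\|b_\sigma\|_1$. Let $h(u)$ be the stationary mean of $b_t$ when layer $l+1$ is held at $u$.

**Lemma 2 (Errors Do Not Accumulate).** There are $\delta\in(0,1)$ and $H\ge1$, depending only on $K$, with the following property. Suppose the timescales double up to $l$, and $a$ is a $\delta$-code for layer $l$. Suppose each integer $s\in[0,\tau_l)$ has a lag $\sigma\in\Sigma$ with $0\le s-\sigma\le\delta^2\tau_l/K$. Then

$$d(u,u')/H\le\|h(u)-h(u')\|\le H\,d(u,u').$$

It is essential that $H$ depends on neither the alphabet nor $\Sigma$.

### 4.2 Learning Procedure

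With $\delta,H$ from Lemma 2, set

$$v=\frac{4^{-n-1}}{K^2H},\quad D=\Big\lceil\frac{64KH^2}{v^2}\Big\rceil,\quad J=\Big\lceil\frac{2DK}{\delta^2}\Big\rceil,\quad r=\frac{\delta}{44H^2},\quad q=\frac{r^n}{4K^2},\quad m=\lceil1/q\rceil .$$

Two further constants $A,A'\ge1$ are fixed in Appendix B.3.

Cut the trajectory into consecutive segments, one for each scale $s=1,2,4,\dots,\bar s$. Segment $s$ consists of

$$N_s=\big\lceil A'\log\big(2\bar s/(s\beta)\big)\big\rceil$$

slots of length $Ds$. Take $\bar s$ to be the largest power of two for which the segments fit.

Start with $l=0$ and $\hat\tau_0=1$. Let $a_t$ be the cell of $x_t$ in a uniform grid with $\lceil1/\delta\rceil^n\le m$ cells. At each scale $s$, in increasing order:

1. **Pool.** Put $\Sigma=\{\lfloor j\hat\tau_l/J\rfloor:0\le j<J\}$ and $w=\lceil A\hat\tau_l/\theta^2\rceil$. If $s<w$, go to the next scale.
2. **Detect.** Average $\min(1,\|p_t^w-p_{t-s}^w\|)$ over the slot ends $t$. If the average is below $v/2$, go to the next scale. Otherwise declare a new layer and put $\hat\tau_{l+1}=Ds$.
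3. **Encode.** Output $\hat z_t^{l+1}=p_t^{w^*}$, where $w^*=\lceil\sqrt{\hat\tau_l\hat\tau_{l+1}}/\theta\rceil$.
4. **Quantize.** Call a slot-end sample $p_t^w$ *popular* if at least $qN_s$ such samples lie within $4Hr$ of it. Choose a maximal set of popular samples at mutual distances greater than $8Hr$, and stop if there is none. The new code is the index of the member nearest to $p_t^w$. Increase $l$ by one.

With running sums, this takes $O(T\log T)$ arithmetic operations for fixed $\beta$.

## 5 Conclusion

In the class studied here, deep latent values can be recovered accurately exactly when adjacent timescales are well separated relative to the coupling. The required separation does not grow with depth, and a simple unsupervised learner achieves the recovery.

**Limitation:** The threshold is located only up to constants, which are large and exponential in the width. The learner needs $n,K,\theta$, and the constant in Theorem 3 is not explicit. We do not prove exact identification of mechanisms at fixed separation. Feedback is excluded, and so are parents that strongly alter a diffusive child's noise variance, since they violate (iii).

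## References

1. V. Saxena, J. Ba, D. Hafner. Clockwork variational autoencoders. NeurIPS, 2021.
2. A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. AISTATS, 2017.
3. W. Yao, G. Chen, K. Zhang. Temporally disentangled representation learning. NeurIPS, 2022.
4. Z. Li, M. Fu, J. Huang, Y. Shen, R. Cai, Y. Sun, G. Chen, K. Zhang. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310, 2025.
5. Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. Econometrica, 2008.
6. E. Gassiat, S. Le Corff, L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. JMLR, 2020.
7. E. Mossel. Deep learning and hierarchical generative models. arXiv:1612.09057, 2016.
8. Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
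9. D. J. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.
10. R. Talmon, R. Coifman. Empirical intrinsic geometry for nonlinear modeling and time series filtering. PNAS, 2013.
11. L. Wiskott, T. Sejnowski. Slow feature analysis: unsupervised learning of invariances. Neural Computation, 2002.
12. A. Singer, R. Coifman. Non-linear independent component analysis with diffusion maps. Appl. Comput. Harmon. Anal., 2008.
13. S. R. S. Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. Comm. Pure Appl. Math., 1967.
14. H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Ann. Math. Statist., 1966.
15. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplement

## A Useful Definitions and Lemmas

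**Subsystem $l$** is the Markov chain $\xi_t=(z_t^0,\dots,z_t^l)$ obtained by imposing a deterministic *input* $u=(u_t)$ on layer $l+1$. Write $\mathbb P_{\mu,u}$ for its law with initial distribution $\mu$. A point $u$ also denotes a constant input.

There is no feedback, so conditioning on the upper paths turns the lower layers into a subsystem. A bound valid for all $\mu,u$ therefore holds in the full hierarchy, also after restarting at a fixed time and conditioning on the past.

We use three standard inequalities for laws $P,Q$ with densities $p,q$ [15, Section 2.4]:

$$\|P-Q\|_1^2\le2\,\mathrm{KL},\qquad\int(\sqrt p-\sqrt q)^2\le\mathrm{KL},\qquad\int p\wedge q\ge\tfrac12e^{-\mathrm{KL}}.\tag{A1}$$

We call $\int p\wedge q$ the *overlap*. The middle inequality and Cauchy–Schwarz give

$$|\mathbb E_PF-\mathbb E_QF|\le\sqrt{\mathrm{KL}}\,\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big).\tag{A2}$$

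We also use the Azuma–Hoeffding inequality. An average of $N$ adapted $[0,1]$-valued variables deviates by at least $\epsilon$, in a given direction, from the average of their conditional means with probability at most $e^{-2N\epsilon^2}$.

**Lemma A1 (Influence and Forgetting).** Consider subsystem $l$, and write $\tau=\tau_l$, $M=M_l$. For two inputs put $d_i=d(u_i,u_i')$.

**(a)** On paths up to time $t\le\infty$,
$$\mathrm{KL}(\mathbb P_{\mu,u}\|\mathbb P_{\mu,u'})\le \frac{K\theta^2}{\tau}\sum_{i\le t}d_i^2.$$

Suppose also that the timescales double up to $l$.

**(b)** The laws of $\xi_t$ under $\mathbb P_{\mu,u}$ and $\mathbb P_{\mu',u}$ are within $2^{-\lfloor t/M\rfloor}\|\mu-\mu'\|_1$ in $\|\cdot\|_1$.

**(c)** Let $\tau\le s\le s'$, and let $F$ be a function of the states at times in $W=(s-\tau,s]\cup(s'-\tau,s']$. Put $\omega_i=2^{-|i-s|/M}+2^{-|i-s'|/M}$. Then, with $C$ depending only on $K$,

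$$\|\mathrm{Law}_{\mu,u}F-\mathrm{Law}_{\mu,u'}F\|_1^2\le\frac{C\theta^2}{\tau}\sum_{i\le s'}\omega_id_i^2 .$$

*Proof.* (a) Apply the chain rule and (iii). Only the kernels of layer $l$ differ.

(b) Couple two copies from the top down. By (ii), the copies of layer $l$ can be made to meet with probability at least $1/K$ in each block of $\tau_l$ steps. Afterwards they move together. Given these two paths, the copies of layer $l-1$ have equal inputs after the meeting time, so we repeat the construction from then on. Layer $0$ needs one step.

The expected total time is at most $K\sum_{j\le l}\tau_j\le M/2$. By Markov's inequality, any two initial states coalesce within $M$ steps with probability at least $1/2$. Thus every $M$-step kernel halves the norm of a signed measure of mass zero.

(c) Cut $[1,s']$ into blocks $I$ of length $\tau$, the last possibly shorter. Change the input one block at a time, and condition on the history before $I$. By (a) and (A1), the law of the path on $I$ changes by at most

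$$\epsilon_I=\Big(\frac{2K\theta^2}{\tau}\sum_{i\in I}d_i^2\Big)^{1/2}.$$

Let $g_I=0$ if $I$ meets $W$. Otherwise let $g_I$ be the distance from the end of $I$ to the next time in $W$. By the Markov property and (b), the law of $F$ changes by at most $\lambda_I\epsilon_I$, where $\lambda_I=2^{-\lfloor g_I/M\rfloor}$.

We have $\sum_I\lambda_I\le C$, and $\lambda_I\le4\omega_i$ for $i\in I$. The claim follows from $(\sum\lambda_I\epsilon_I)^2\le(\sum\lambda_I)(\sum\lambda_I\epsilon_I^2)$. ∎

**Lemma A2 (Testing).** Let $O_1,O_2\subset\mathcal Z_l$ be balls of radius $1/4$ with centers at distance one. Suppose $z$ lies in each with probability at least $p$, and the two conditional laws of the data have overlap at least $\omega$. Then every estimator of $z$ has mean squared error at least $p\omega/16$.

*Proof.* Each value of the estimator is at distance at least $1/4$ from one of the balls. Integrate against the minimum of the two conditional laws. ∎

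## B Proof of Theoretical Results

### B.1 Proof of Lemma 2

Write $\tau=\tau_l$, $M=M_l$ and $d=d(u,u')$. By Lemma A1(b), the subsystem with constant input $u$ has a unique stationary law $\Pi^u$.

*Upper bound.* Apply Lemma A1(c) to $F=(a_{t-\sigma},a_t)$ and to $F=\xi_t$, and let $t\to\infty$. Since $\sum_i\omega_i\le C\tau$ for every lag,

$$\|h(u)-h(u')\|\le C_1d,\qquad\|\Pi^u-\Pi^{u'}\|_1\le C_1\theta d,\qquad C_1=C_1(K).$$

*Lower bound.* Take $s,\varphi$ from (iv), and take $\sigma\in\Sigma$ as in the hypothesis. For an integer $k$, let $t=kM+2\tau$ and

$$F=\varphi\big(g(a_{t-\sigma}),g(a_t)\big)-\varphi\big(z_{t-s}^l,z_t^l\big).$$

Then $|F|\le1$, and $F$ depends only on states after time $kM$. Under every initial law and input, $\|F\|_{L^2}\le3\delta$. Indeed, each decoding costs $\delta$, and moving from $t-s$ to $t-\sigma$ costs $\delta$ by (i).

First change the input, using (A2) and Lemma A1(a). Then change the initial law, using Lemma A1(b). This gives

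$$\begin{aligned}
|\mathbb E_{\Pi^u,u}F-\mathbb E_{\Pi^u,u'}F|&\le6\delta\sqrt{K(4Kk+2)}\;\theta d,\\
|\mathbb E_{\Pi^u,u'}F-\mathbb E_{\Pi^{u'},u'}F|&\le2^{-k}C_1\theta d .
\end{aligned}$$

Choose $k$, and then $\delta$, so that each bound is at most $\theta d/(4K)$. Both choices depend only on $K$.

By (iv), the stationary means of $\varphi(g(a_{t-\sigma}),g(a_t))$ under $u$ and $u'$ differ by at least $\theta d/(2K)$. This is a $[0,1]$-valued function of the pair $(a_{t-\sigma},a_t)$, so the difference is at most $\theta\|h(u)-h(u')\|$. Take $H=\max(C_1,2K)$. ∎

### B.2 Accuracy of Pooling

**Lemma A3.** Suppose the timescales double up to $l$ and $\tau_l\le\hat\tau_l\le2D\tau_l$. Let $a$ be a code for layer $l$ with at most $m$ values, and let $\Sigma$ be as in Section 4.2. For $w\ge\hat\tau_l$, the encoder $p_t^w$ has context $3w$. For $t\ge3w$,

$$\mathbb E\|p_t^w-h(z_t^{l+1})\|^2\le C_2\Big(\frac{\tau_l}{\theta^2w}+\frac{w}{\tau_{l+1}}\Big),\qquad C_2=C_2(n,K).$$

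This holds in subsystem $l+1$ for every initial state and input. For $l=L$ it holds with $\tau_{L+1}=\infty$.

*Proof.* Each $b_i$ depends only on times in $(i-2\hat\tau_l,i]$, which gives the context. By the Markov property we may take $t=3w$. Condition on the initial state $\xi$ and on the path $u$ of layer $l+1$. Let $\bar u=u_t$, viewed as a constant input. We split the error into three terms.

*Fluctuation.* The vector $\theta b_i$ consists of at most $Jm^2$ indicators. By Lemma A1(b), the covariance of one coordinate at times $i$ and $i'\ge i+2\hat\tau_l$ is at most $2\cdot2^{-\lfloor(i'-i-2\hat\tau_l)/M_l\rfloor}$. Summing covariances gives

$$\mathbb E_{\xi,u}\|p_t^w-\mathbb E_{\xi,u}p_t^w\|^2\le\frac{C\tau_l}{\theta^2w}.$$

*Motion of the parent.* Apply Lemma A1(c) to each pair $(a_{i-\sigma},a_i)$ and use Jensen's inequality. For a fixed input time, the weights sum over $i$ to at most $C\tau_l$. Hence

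$$\|\mathbb E_{\xi,u}p_t^w-\mathbb E_{\xi,\bar u}p_t^w\|^2\le\frac Cw\sum_{j\le3w}d(u_j,u_t)^2 .$$

By (i), the expectation of the right side is at most $Cw/\tau_{l+1}$.

*Initial state.* By Lemma A1(b), $\|\mathbb E_{\xi,\bar u}p_t^w-h(\bar u)\|\le C\tau_l/(\theta w)$. Its square is at most $C\tau_l/(\theta^2w)$, because $w\ge\tau_l$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Set

$$\eta=\min\Big(\frac v{16},\frac{\delta}{8H},\sqrt{2q}\,Hr\Big),\qquad A=\max\Big(1,\frac{2C_2}{\eta^2}\Big),\qquad\Lambda_*=12A^2D .$$

Call the learner *correct at level $l$* if its current code is a $\delta$-code for layer $l$ with at most $m$ values, and $\tau_l\le\hat\tau_l\le2D\tau_l$. It starts correct at level $0$.

Suppose it is correct at level $l$ when a segment begins, with $l<k$ or $l=k=L$. Condition on the past, so that the code is fixed. Each integer in $[0,\tau_l)$ exceeds the largest lag in $\Sigma$ not above it by less than $\hat\tau_l/J\le\delta^2\tau_l/K$. Thus Lemma 2 applies.

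We have $A\tau_l/\theta^2\le w\le4AD\tau_l/\theta^2$. Hence $3w\le\tau_{l+1}$, and Lemma A3 gives

$$\mathbb E\|p_t^w-h(z_t^{l+1})\|^2\le2C_2/A\le\eta^2.\tag{A3}$$

At a tested scale $s\ge w$, both windows used in a slot lie inside it, since $s+3w\le Ds$. So (A3) holds for both, conditionally on the history before the slot.

**Step 1: detection.** Suppose $s\le\tau_{l+1}/D$, which always holds if $l=L$. By (i), each term of the test has conditional mean at most

$$H\sqrt{K/D}+2\eta\le v/4.$$

Suppose instead $s\ge\tau_{l+1}$. Some point is at distance at least $1/2$ from $z_{t-s}^{l+1}$. By (ii), $z_t^{l+1}$ is within $1/4$ of that point with probability at least $4^{-n}/K^2$. So each term has conditional mean at least $v-2\eta\ge3v/4$.

In either case the test errs with probability at most $e^{-N_sv^2/8}$.

**Step 2: the codebook.** Let $l<L$ and $s>\tau_{l+1}/D$, so that slots are longer than $\tau_{l+1}$. By (ii) and a packing argument, $\mathcal Z_{l+1}$ has an $r$-net of size at most $K(2/r)^n$.

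Fix a net point $y$. By (ii), (A3) and Markov's inequality, a slot-end sample lies within $2Hr$ of $h(y)$ with conditional probability at least

$$r^n/K^2-\eta^2/(Hr)^2\ge2q.$$

Except with probability $K(2/r)^ne^{-2q^2N_s}$, every net point receives at least $qN_s$ such samples. These samples are popular. Consequently every point of $h(\mathcal Z_{l+1})$ is within $Hr+2Hr+8Hr=11Hr$ of a codeword.

The balls of radius $4Hr$ around the codewords are disjoint, and each contains at least $qN_s$ samples. So there are at most $m$ codewords.

**Step 3: the new code.** For a codeword $\kappa$, let $g'(\kappa)$ minimize $\|h(\cdot)-\kappa\|$. On a fresh run, put $z=z_t^{l+1}$ and $e=\|p_t^w-h(z)\|$. The nearest codeword $\kappa$ satisfies $\|\kappa-h(z)\|\le2e+11Hr$. Therefore

$$d(g'(\kappa),z)\le2H\|\kappa-h(z)\|\le4He+22H^2r .$$

By (A3), the right side has $L^2$ norm at most $\delta$, for every initial state and input. The context is $3w\le\tau_{l+1}$. So the new code is a $\delta$-code for layer $l+1$.

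**Step 4: all scales.** Choose $A'$ so that the failure probabilities in Steps 1 and 2 total at most $s\beta/(2\bar s)$. Their sum over the scales is at most $\beta$. The segments have total length at most $C\bar s\log(1/\beta)$, so the hypothesis on $T$ ensures $\bar s\ge2\tau_k$.

Suppose no failure occurs, and let $l<k$. The first dyadic scale that is at least $\tau_{l+1}$ exceeds $w\ge\hat\tau_l$. It therefore comes after the detection of layer $l$ and is not skipped. Hence the next detection occurs at a scale in $(\tau_{l+1}/D,\,2\tau_{l+1})$, and the learner becomes correct at level $l+1$. If it reaches level $L$, it detects nothing further.

Finally, $w^*\ge\hat\tau_l$, and $w^*$ is within a constant factor of $\sqrt{\tau_l\tau_{l+1}}/\theta$. Lemma A3 gives error $C\Lambda_{l+1}^{-1/2}$, and Lemma 2 gives distortion $H$. This proves Theorem 1. ∎

For Corollary 1, take $\beta=1/3$ and $T$ large. Some training sequence is successful for both models. This gives a common depth, common estimates $\hat\tau_l$ and common encoders. The triangle inequality then yields

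$$\mathbb E\|h_l(z_t^l)-h_l'(z_t'^{\,l})\|^2\le C\Lambda_l^{-1/2}.$$

Let $\psi_l(y)$ be a measurable minimizer of $\|h_l'(\cdot)-h_l(y)\|$. Then $d(\psi_l(y),y')\le2H\|h_l(y)-h_l'(y')\|$ for all $y'$, which proves the claim. ∎

### B.4 Proof of Theorem 2 and Corollary 2

We may condition on the initial state, since revealing it only helps an estimator.

**(a)** Let $t\ge\tau=\tau_l$, and condition on all layers above $l$. By (ii), each of the transitions $t-\tau\to t$ and $t\to t+\tau$ can be generated by tossing a coin of bias $1/K$ and drawing from $\nu_l$ on success.

Condition on two successes and on the path of layer $l$ outside $(t-\tau,t+\tau)$. Then $z_t^l\sim\nu_l$. The laws of the observations given $z_t^l\in O_1$ and given $z_t^l\in O_2$ are mixtures over inputs to subsystem $l-1$. Any two of these inputs differ at fewer than $2\tau$ times. Lemma A1(a) and joint convexity bound the divergence of the mixtures by $2K\Lambda_l$. Apply (A1) and Lemma A2.

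**(b)** Write $\tau=\tau_l$ and $\Lambda=\Lambda_l$. Let $w=\lceil\tau/\sqrt{1+\Lambda}\rceil\le\tau$. Since $\Lambda\le\tau$, rounding changes $w$ by a bounded factor. For $0<\alpha\le1/4$ and the first basis vector $e_1$, put

$$\Delta_s=\alpha\,(1-|s-t|/w)_+\,e_1.$$

Let $P$ be the law of all the paths. Let $P'$ be their law after adding $\Delta$ to layer $l$ and changing nothing else. Only the kernels of layers $l$ and $l-1$ differ. The Gaussian divergence formula, which is an upper bound after reduction modulo one, and (iii) give

$$\begin{aligned}
\mathrm{KL}(P'\|P)&\le\sum_s\frac\tau2\Big(|\Delta_s-\Delta_{s-1}|+\frac{K_0|\Delta_{s-1}|}{\tau}\Big)^2+\frac{C\theta^2}{\tau_{l-1}}\sum_s|\Delta_s|^2\\
&\le C\alpha^2\Big(\frac\tau w+\frac{(1+\Lambda)w}{\tau}\Big)\le C\alpha^2\sqrt{1+\Lambda}.
\end{aligned}$$

Choose $\alpha^2=c/\sqrt{1+\Lambda}$ so that $\|P-P'\|_1\le1$. Consider the event $G=\{|\hat z-z_t^l|<\alpha/2\}$. The shift leaves $\hat z$ unchanged and moves $z_t^l$ by $\alpha$, so $P(G)+P'(G)\le1$. Hence $P(G)\le3/4$, and $\mathbb E|\hat z-z_t^l|^2\ge\alpha^2/16$.

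**(c)** Put $\tau=\tau_{l-1}$ and $M=M_{l-1}$. Let the window be $(t_1,t_1+R]$, with $R\le\tau/\theta^2$. We claim that its laws under any two inputs to subsystem $l-1$ have overlap at least $c$.

Over $M+\tau+R$ steps from a common state, the divergence is at most $K(4K+2)$. By (A1), this proves the claim if $l=1$ or $t_1\le M+\tau$. Otherwise couple in three stages.

1. By (ii), make the copies of layer $l-1$ agree at time $t_1-M$. This succeeds with probability at least $1/K$.
2. By the divergence bound, keep them equal until $t_1+R$. This succeeds with probability at least $c$.
3. Given these paths, use Lemma A1(b) to make the lower layers agree from $t_1$ to $t_1+R$. This succeeds with probability at least $1/2$.

This proves the claim. Overlap is jointly concave, so the claim extends to the mixtures obtained by conditioning on $z_t^l\in O_1$ or $z_t^l\in O_2$. Each event has probability at least $4^{-n}/K^2$. Apply Lemma A2.

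**(d)** The law of $T$ observations dominates $(1-1/\tau_L)^T$ times their law with the top layer frozen. Thus $\beta\ge(1-\beta)e^{-2T/\tau_L}$, which gives the bound. ∎

For Corollary 2, part (b) shows that a small $\varepsilon_0$ forces every $\Lambda_l$ to be large. So is every $\tau_l\ge\Lambda_l$. Lemma 1 and Theorem 1 then apply, and (b) gives $\Lambda_l^{-1/2}\le C\mathcal E_l$. ∎

### B.5 Proof of Lemma 1

Drop the layer index and lift $Y$ to Euclidean space.

**(i) and (iii).** We have $\mathbb E|Y_s-Y_0|^2\le2K_0^2(s/\tau)^2+2ns/\tau$. This gives (i) for $s\le\tau$, and (i) is trivial for larger $s$. The one-step divergence is at most $|f(y,u)-f(y,u')|^2/(2\tau)$, which gives (iii).

**(ii).** Relative to the driftless walk, the path of length $\tau$ has log-likelihood ratio

$$\sum_{j\le\tau}\Big(f(Y_{j-1},u_j)\cdot(Y_j-Y_{j-1})-\frac{|f(Y_{j-1},u_j)|^2}{2\tau}\Big).$$

Condition the driftless walk on $Y_\tau=y'$, where $|y'-Y_0|\le\sqrt n$. With $i=\tau-j+1$, the conditional mean of the $j$-th increment is $(y'-Y_{j-1})/i$. Also $\mathbb E|y'-Y_{j-1}|\le2\sqrt{ni/\tau}$.

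The expected log-ratio is therefore at least $-4K_0\sqrt n-K_0^2/2$. By Jensen's inequality, the density of $Y_\tau$ at $y'$ is at least $c$. So (ii) holds with Lebesgue measure.

**(iv).** For $u\ne u'$, put $\epsilon=\theta|u-u'|$ and $G=(f(\cdot,u)-f(\cdot,u'))/\epsilon$. Then $\|G\|_{BL}\le K_0$ and $\sup|G|\ge1/K_0$. With (ii), this gives $\mathbb E^u|G(Y_0)|^2\ge c$.

Run $Y$ and $Y'$ from the same point $y$, with the same noise and with inputs $u$ and $u'$. Let $\gamma=s/\tau<1$. Gronwall's inequality gives $|Y_j-Y_j'|\le C\epsilon\gamma$ for $j\le s$. Substituting this in the recursion and using (i),

$$\mathbb E|Y_s-Y_s'-\epsilon\gamma G(y)|\le C\epsilon\gamma^{3/2}.$$

Let $\varphi_0(y,y')=\sum_iG_i(y)\sin2\pi(y_i'-y_i)$. Its gradient in $y'$ is $2\pi G(y)+O(|y'-y|)$. Hence

$$\mathbb E[\varphi_0(y,Y_s)-\varphi_0(y,Y_s')]=2\pi\epsilon\gamma|G(y)|^2+O(\epsilon\gamma^{3/2}).$$

Define $\varphi(y,y')=\varphi_0(y,y')-\mathbb E\varphi_0(y,Y_s')$. By Gronwall's inequality again, $\|\varphi\|_{BL}\le C$. By construction,

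$$\mathbb E^{u'}\varphi(Y_0,Y_s)=0,\qquad\mathbb E^u\varphi(Y_0,Y_s)\ge c\epsilon\gamma-C\epsilon\gamma^{3/2}.$$

Fix a small constant $\gamma_0$. If $\tau\ge1/\gamma_0$, we can choose $s$ with $\gamma\in[\gamma_0/2,\gamma_0]$, and the last bound is at least $c\epsilon$. An affine rescaling of $\varphi$ gives (iv). ∎

### B.6 Proof of Theorem 3

Split the trajectory into three equal parts. Apply Theorem 1 to the first, with failure probability $\beta/3$. In each other part, give layer $l$ a number $\lceil C'\log(2^{L-l}/\beta)\rceil$ of separate slots. Their length is $4\hat\tau_l$ in the second part and $4\hat\tau_{\min(l+1,L)}$ in the third.

The timescales grow geometrically, so all slots fit in $C_\varepsilon\tau_L\log(1/\beta)$ steps. We take $C'=C'(\varepsilon,n,K_0,\theta)$ so large that, in each part, the concentration bounds below fail for layer $l$ with probability at most $2^{l-L}\beta/6$. The total failure probability is then at most $\beta$. For large separation, all encoder windows used lie inside their slots.

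**Step 1: a compact family of candidates.** Let $\mathbb B$ be the ball of radius $1/\theta$ in the feature space, padded to dimension $Jm^2$. Let $\Theta$ consist of the triples $\vartheta=(k,h,\rho)$ with $1\le k\le n$, $h:\mathbb T^k\to\mathbb B$ of distortion at most $H$, and $\rho\in[1,2D]$. It is compact by Arzelà–Ascoli.

Consider processes $Y_s=Y_0+W_s+\Xi_s$ on $\mathbb T^k$, for $0\le s\le2D$, such that:

- the law of $Y_0$ dominates $\mathrm{Leb}/K$;
- $W$ is a Brownian motion independent of $Y_0$;
- $\Xi$ is any random $K_0$-Lipschitz path with $\Xi_0=0$.

Let $\mathcal Q(\vartheta)$ be the set of resulting laws of

$$\big(h(Y_0),h(Y_\rho),h(Y_{\rho/2}),h(Y_{\rho/3}),\dots\big)\in\mathbb B^{\mathbb N}.$$

The admissible laws of $(Y_0,W,\Xi)$ form a convex, weakly compact set. So each $\mathcal Q(\vartheta)$ is convex, and the graph of $\mathcal Q$ is compact. Metrize weak convergence by $\sum_i2^{-i}|P\varphi_i-Q\varphi_i|$, with $[0,1]$-valued Lipschitz functions $\varphi_i$ of finitely many coordinates.

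**Step 2: rigidity.** Suppose $\mathcal Q(\vartheta)$ and $\mathcal Q(\vartheta')$ intersect. The support of the first coordinate shows that $h$ and $h'$ have the same image. Thus $\psi=h'^{-1}\circ h$ is a homeomorphism, and $k=k'$.

For nonempty open sets $O,O'$,

$$\lim_{s\to0}2s\log\mathbb P(Y_0\in O,\,Y_s\in O')=-\mathrm{dist}(O,O')^2 .$$

For the upper bound, the event forces $|W_s|\ge\mathrm{dist}(O,O')-K_0s$. For the lower bound, choose nearly closest points $y\in O$ and $y'\in O'$. Require $Y_0$ to lie in a small ball around $y$, and $W_s$ in a small ball around the shortest lift of $y'-y$.

Apply this along $s=\rho/j$ to $O,O'$, and along $s=\rho'/j$ to $\psi O,\psi O'$. Shrinking the sets shows that $\psi$ multiplies distances by $\sqrt{\rho'/\rho}$. It is onto, so comparing diameters gives $\rho=\rho'$. An isometry of $\mathbb T^k$ lifts to a Euclidean isometry whose linear part preserves $\mathbb Z^k$. Hence $\psi(y)=Sy+o$ with $S$ a signed permutation.

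By compactness, for every $\iota>0$ there is $\zeta>0$ with the following property. If $\mathcal Q(\vartheta)$ and $\mathcal Q(\vartheta')$ contain laws within $2\zeta$ of each other, then for some such $\psi$,

$$k=k',\qquad|\rho-\rho'|\le\iota,\qquad\sup\|h-h'\circ\psi\|\le\iota.\tag{A4}$$

**Step 3: coordinates.** The true triple for layer $l$ is $\vartheta=(n_l,h_l,\hat\tau_l/\tau_l)$. At the midpoint $t$ of each slot in the second part, record

$$\big(\hat z_t^l,\ (\hat z^l_{t+\lfloor\hat\tau_l/j\rfloor})_{j\ge1}\big).$$

Interpolate the accumulated drift linearly and the noise by Brownian bridges. Then $z_{t+i}^l=Y_{i/\tau_l}$ for a process as in Step 1. Each recorded entry differs from its ideal value by at most $C\Lambda_l^{-1/4}+C\tau_l^{-1/2}$ in mean.

For large separation, the conditional law of each record is therefore within $\zeta/4$ of $\mathcal Q(\vartheta)$. By convexity, so is the average of these laws. Azuma–Hoeffding, applied to finitely many $\varphi_i$, puts the empirical law within $\zeta/2$ of $\mathcal Q(\vartheta)$.

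Choose $\vartheta'$ from a fine finite net of $\Theta$ so that the empirical law is within $\zeta$ of $\mathcal Q(\vartheta')$. Then (A4) holds with some $\psi_l$. Output $k'$ and $\tilde\tau_l=\hat\tau_l/\rho'$, and let $\chi_t^l$ minimize $\|h'(\cdot)-\hat z_t^l\|$. We obtain $k'=n_l$, $|\tilde\tau_l/\tau_l-1|\le\iota$, and

$$d\big(\chi_t^l,\psi_l(z_t^l)\big)\le2H\big(\iota+\|\hat z_t^l-h_l(z_t^l)\|\big).\tag{A5}$$

This proves the first two bounds.

**Step 4: mechanisms.** The maps $\psi_l$ preserve the Gaussian class, so we may take them to be identities. Fix small $\alpha,\gamma>0$ and put $s=\lceil\gamma\tilde\tau_l\rceil$. For $(y,u)$ in an $\alpha$-net, define

$$\kappa(y',u')=\big(1-(|y'-y|+|u'-u|)/\alpha\big)_+,$$

$$\hat f_l(y,u)=\frac{\sum_t\kappa(\chi_t^l,\chi_t^{l+1})\,\sin2\pi(\chi_{t+s}^l-\chi_t^l)}{2\pi\gamma\sum_t\kappa(\chi_t^l,\chi_t^{l+1})}.$$

The sums run over slot midpoints in the third part, and the sine acts coordinatewise. For $l=L$ the parent is omitted. Extend $\hat f_l$ by the nearest net point.

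First put the true variables in place of $\chi$. By (ii), applied to both layers, each weight $\kappa$ has conditional mean at least $c\alpha^{2n}$.

Let $\gamma'=s/\tau_l$. Given the state at time $t$, the increment $z_{t+s}^l-z_t^l$ is a centered Gaussian of covariance $\gamma'I$ plus a drift of size at most $K_0\gamma'$. By (i), this drift is within $C\gamma'^{3/2}$ in mean of $\gamma'f_l(z_t^l,z_t^{l+1})$. A Taylor expansion gives

$$\mathbb E\big[\sin2\pi(z_{t+s}^l-z_t^l)\mid\text{state at }t\big]=2\pi\gamma'f_l(z_t^l,z_t^{l+1})+O(\gamma'^{3/2}).$$

So the ratio of the summed conditional means equals

$$f_l(y,u)+O\big(\alpha+\sqrt\gamma+|\gamma'/\gamma-1|\big).$$

By (A5), using $\chi$ instead changes the conditional mean of each summand by at most $C(\iota+\max_j\Lambda_j^{-1/4})/\alpha$.

Choose $\alpha$ and $\gamma$ small, then $\iota$ small, and then the separation large. Azuma–Hoeffding over the finite net gives the last bound of the theorem. None of these choices depends on $L$. ∎

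## C Related Works

**Slow variables.** Slowness as a learning principle, including its use in stacked form, is developed in [11]. Talmon and Coifman [10] use local histograms as measurements of a slow hidden variable, and our pooling step follows this idea. Our contribution is to prove that it can be iterated on learned, imperfect codes without loss in depth. Recovering coordinates from the geometry of diffusion noise is due to Singer and Coifman [12]. The limit in Appendix B.6 is an elementary case of Varadhan's formula [13].

**Hierarchies on trees.** Mossel [7] learns deep tree models by alternating local structure estimation with ancestral reconstruction, keeping the reconstruction quality fixed across levels. Our induction has the same outline. Ren et al. [8] prove supervised layer-wise learning of random hierarchy models, and Korchinski et al. [9] recover their latent symbols by iterated clustering. These works use discrete variables on regular trees. Lemma 2 is what allows continuous variables in recurrent layers with unknown timescales.

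The separation $\Lambda_l$ is an analogue of the Kesten–Stigum quantity [14], with $\tau_l/\tau_{l-1}$ in the role of the branching number. The lower bounds use standard two-point testing arguments [15].
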